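# A split-and-average approach to jointly convex optimization with an unknown Gaussian load profile

Claude

*Autonomous unpublished manuscript*

**Abstract—** A common way to size a power contract is to fit a Gaussian model to $n$ historical load profiles and optimize over scenarios drawn from it. We ask how good a decision can be under the true distribution. Profiles are assumed independent and Gaussian, with unknown mean and covariance. The cost is jointly convex in the decision and the profile, and 1-Lipschitz in the profile. For one future profile and the Euclidean norm, we prove that if the covariance eigenvalues are at most $\lambda_1\ge\lambda_2\ge\cdots$, then the minimax expected regret is, up to universal constants,
$$\Big(\sum_k\lambda_k\min\{1,k/n\}^2\Big)^{1/2}.$$
The number of decision variables is unrestricted, and no strong convexity is needed. The rate is attained, without tuning, by fitting the model to each half of the data and averaging the two decisions. Fitting it once to all the data can be worse by a factor of order $(n/\ln n)^{1/4}$. The upper bound extends to every norm and to several days and months, and it holds with high probability.

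## I. INTRODUCTION

Large electricity consumers may have to reserve power capacity a year ahead and pay a penalty when a monthly peak exceeds it. Manganini, Falsone, Siroky and Prandini [1] treat this as a stochastic program. They fit a Gaussian model to historical daily profiles by Functional Principal Component Analysis (FPCA) and optimize over synthetic scenarios. They bound the number of scenarios by uniform convergence, find the bound too conservative, and call for alternatives.

Their guarantee refers to the distribution that generates the scenarios, which is the fitted one. More scenarios can always be simulated, whereas the number $n$ of historical profiles is fixed. What matters to the consumer is the *regret*, that is, the excess expected cost under the true distribution. How small can it be with $n$ profiles, and does fitting and then optimizing achieve it?

General bounds for convex stochastic programs have order $n^{-1/2}$ and involve the geometry of the decision set [2], [3], [4]. Order $1/n$ is known under strong convexity [3], for the scalar newsvendor with a density bounded below [5], and asymptotically for smooth parametric models of fixed dimension [6]. Empirical minimization is also known to be suboptimal in high dimension for some convex costs [7]. These results do not determine the regret when a covariance of arbitrary rank must be learned and the decision set is arbitrary.

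In this work we use a property of the capacity problem that uniform convergence ignores: its cost is *jointly* convex in the decision and the load. Two-stage linear programs with uncertain right-hand side have the same property. For jointly convex Lipschitz costs and independent Gaussian profiles, we bound the regret of the average of two half-sample decisions in every norm. For one future profile and the Euclidean norm, we show that this bound is minimax optimal for every covariance spectrum. We also construct a cost for which the full-sample decision is polynomially worse.

Averaging subsample solutions is an established way to reduce variance [8], [9], [10], and exchanging the roles of two halves recalls cross-fitting [11]. The new step is a deterministic inequality, Lemma 1. It bounds the regret of the average by three second differences, each taken in a direction independent of its base point.

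## II. PROBLEM FORMULATION AND PROPOSED SOLUTION

There are $M$ months of $D$ days, and a daily profile is a vector in $\mathbb R^T$. All profiles are independent, and those of month $j$ have law $\mathcal N(\mu_j,\Sigma_j)$ with unknown parameters. The future load is $X=(X_1,\dots,X_M)$, where $X_j$ is a $T\times D$ matrix. For each month we observe $n=2m\ge4$ historical profiles.

Fix a norm or seminorm $\|\cdot\|$ on loads. A problem $(\mathcal X,f)$ is *admissible* if:

- $\mathcal X$ is a nonempty compact convex set, of any finite dimension;
- $f(x,z)$ is continuous and convex in the pair $(x,z)$;
- $|f(x,z)-f(x,z')|\le\|z-z'\|$ for all $x\in\mathcal X$ and all loads $z,z'$.

Let $J(x)=\mathbb Ef(x,X)$ and let $x^\star$ minimize $J$. The regret of $x$ is $J(x)-J(x^\star)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive universal constants that may change from line to line.

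The proposed procedure is as follows.

1. Split the profiles of each month into two fixed halves.
2. For half $i=1,2$, replace each $(\mu_j,\Sigma_j)$ by the sample mean and covariance, with divisor $m$. This is the FPCA generator with all empirical components retained. Let $J_i$ be the expected cost under it.
3. Compute $x_i\in\mathcal X$ from half $i$ alone, using independent simulations if needed, and return $\hat x=(x_1+x_2)/2$.

The optimization error $\alpha_i=J_i(x_i)-\min J_i$ accounts for finitely many scenarios and for any FPCA truncation. It can be reduced without further data.

To state the guarantee, take any $T\times T$ matrices $A_j$ with $A_jA_j^\top=\Sigma_j$. For example, the $k$-th column of $A_j$ may be the $k$-th principal component times its standard deviation. With $Z_j$ independent standard Gaussian $T\times D$ matrices, set
$$\kappa=D+\ln M,\qquad \Omega=\operatorname{diag}\Big(\frac{\kappa+\min\{k,n\}}{n}\Big)_{k\le T},\qquad \rho_n=\mathbb E\big\|(A_j\Omega Z_j)_{j\le M}\big\|.\tag{1}$$

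**Theorem 1:** For every admissible problem and every $\delta\in(0,1)$,
$$\mathbb P\Big\{J(\hat x)-J(x^\star)\le\alpha_1+\alpha_2+C\rho_n\ln\frac2\delta\Big\}\ge1-\delta.\tag{2}$$

Thus, for fixed $\kappa$, component $k$ is charged a fraction of order $\min\{1,k/n\}$ of its amplitude. The procedure uses neither the norm nor the $A_j$, so the best factorization may be chosen in (1). The bound can have order $1/n$, although $J(x)$ itself cannot in general be estimated faster than $n^{-1/2}$.

For the next two results, let $M=D=1$ and $\|\cdot\|=|\cdot|$. Given $\lambda_1\ge\dots\ge\lambda_T\ge0$, let $\mathcal G(\lambda)$ be the set of Gaussian laws whose $k$-th largest covariance eigenvalue is at most $\lambda_k$ for every $k$. Define
$$r_n(\lambda)=\Big(\sum_{k=1}^T\lambda_k\min\{1,k/n\}^2\Big)^{1/2}.$$

**Theorem 2:** For every $T$, every $\lambda$ and every even $n\ge4$,
$$c\,r_n(\lambda)\le\sup_{(\mathcal X,f)}\ \inf_{\tilde x}\ \sup_{\mathcal G(\lambda)}\ \mathbb E\big[J(\tilde x)-J(x^\star)\big]\le C\,r_n(\lambda),\tag{3}$$
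where $(\mathcal X,f)$ is admissible and $\tilde x$ is any possibly randomized rule using $n$ profiles. The upper bound is attained by $\hat x$ with $\alpha_1=\alpha_2=0$. The lower bound holds even if the mean is known and $\Sigma\preceq\Sigma_0$ for a known $\Sigma_0$ with eigenvalues $\lambda$.

With $K\le n$ unit eigenvalues and the rest zero, the minimax regret has order $K^{3/2}/n$. It vanishes once $n\gg K^{3/2}$, although the covariance has at least of order $K^2$ parameters. For $\lambda_k=k^{-2\beta-1}$ and $T\ge n$, with constants depending on $\beta$,
$$r_n(\lambda)\asymp\begin{cases}n^{-\beta},&0<\beta<1,\\ \sqrt{\ln n}/n,&\beta=1,\\ 1/n,&\beta>1.\end{cases}$$

The usual procedure does not always attain these rates.

**Theorem 3:** Let $C\sqrt{n\ln n}\le K\le n/256$ and let the true law be $\mathcal N(0,I_K)$. There is an admissible problem for which, with probability at least $1/2$, every exact minimizer under the Gaussian law fitted to all $n$ profiles (with divisor $n$) has regret at least $cK/\sqrt n$.

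This exceeds the minimax order by the factor $\sqrt{n/K}$, which can be of order $(n/\ln n)^{1/4}$. Rescaling the example by $\sqrt{\lambda_K}$, with $K\asymp\sqrt{n\ln n}$, gives regret $n^{-1/4-\beta/2}$ up to logarithms when $\lambda_k=k^{-2\beta-1}$. The usual procedure therefore has a suboptimal exponent for $1/2<\beta<3/2$.

## III. PROOF OF THEOREM 1

We use five standard facts.

- **(F1)** If $U,V$ are centered Gaussian vectors with $\operatorname{Cov}U\preceq\operatorname{Cov}V$, then $\mathbb E\phi(U)\le\mathbb E\phi(V)$ for convex $\phi$. This follows from Jensen's inequality.
- **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $u$ with probability at most $e^{-u^2/2}$ [12].
- **(F3)** A standard Gaussian $a\times b$ matrix $G$ satisfies $\|G\|_{\rm op}\le\sqrt a+\sqrt b+u$. If $a\le b$, its smallest singular value is at least $\sqrt b-\sqrt a-u$. Each bound fails with probability at most $e^{-u^2/2}$ [13].
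- **(F4)** If $a\le b$, the Cholesky factor of $GG^\top$ has independent entries, standard normal below the diagonal and $\chi_{b-k+1}$ in position $(k,k)$ (Bartlett, see [14]).
- **(F5)** Call $\zeta$ *regular* if it is centered and distributed as a 1-Lipschitz image of a standard Gaussian vector. Then $\mathbb E\phi(\zeta)\le\mathbb E\phi(\pi\Gamma/2)$ for convex $\phi$, with $\Gamma$ standard Gaussian. This is the Maurey–Pisier inequality [15] combined with (F1).

### A. Two general lemmas

Let $F(x,\theta)$ be finite and jointly convex, with $\theta$ in a vector space. Its second difference
$$\Delta(x,\theta;\eta)=F(x,\theta+\eta)+F(x,\theta-\eta)-2F(x,\theta)$$
is nonnegative, even and convex in $\eta$.

**Lemma 1:** For $i=1,2$, let $\theta_i=\theta_0+\eta_i$ and let $x_i$ minimize $F(\cdot,\theta_i)$ up to an error $a_i$. Then $\hat x=(x_1+x_2)/2$ satisfies, for every $x\in\mathcal X$,
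$$F(\hat x,\theta_0)-F(x,\theta_0)\le a_1+a_2+\tfrac12(\Delta_0+\Delta_1+\Delta_2),$$
where
$$\Delta_0=\Delta(x,\theta_0;\eta_1-\eta_2),\qquad\Delta_1=\Delta(x_1,\theta_1;\eta_2),\qquad\Delta_2=\Delta(x_2,\theta_2;\eta_1).$$

*Proof:* Since $\theta_0$ is the midpoint of $\theta_1-\eta_2$ and $\theta_2-\eta_1$,
$$2F(\hat x,\theta_0)\le F(x_1,\theta_1-\eta_2)+F(x_2,\theta_2-\eta_1).\tag{4}$$
Near-optimality of $x_1$ and joint convexity give
$$2F(x_1,\theta_1)-2a_1\le2F\big(\tfrac{x+x_1}2,\theta_1\big)\le F(x,\theta_1-\eta_2)+F(x_1,\theta_1+\eta_2).$$
Hence
$$F(x_1,\theta_1-\eta_2)\le F(x,\theta_0+\eta_1-\eta_2)+\Delta_1+2a_1.$$
Insert this inequality and its counterpart for $x_2$ in (4). ∎

The next lemma uses the dilation idea of Landau and Shepp [16].

**Lemma 2:** Let $B\ge0$ be a finite even convex function, $\zeta$ regular, $\Gamma$ standard Gaussian, and $s\ge\pi$. Then
$$\mathbb P\{B(\zeta)>2\,\mathbb EB(s\Gamma)\}\le e^{-s^2/18}.$$

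*Proof:* The set $\mathcal A=\{B\le2\mathbb EB(s\Gamma)\}$ is closed, convex and symmetric. By Markov's inequality, $\mathcal A/s$ has Gaussian measure at least $1/2$. A slab of half-width $2/3$ has measure below $1/2$, so by separation $\mathcal A/s$ contains the ball of radius $2/3$. Thus $\mathcal A/2$ contains the ball of radius $s/3$.

By (F5) and (F1), $\mathbb EB(2\zeta)\le\mathbb EB(s\Gamma)$, so $\mathbb P\{\zeta\in\mathcal A/2\}\ge1/2$. By (F2), $\zeta$ is within distance $s/3$ of $\mathcal A/2$ except with probability $e^{-s^2/18}$. In that case $\zeta\in\mathcal A/2+\mathcal A/2=\mathcal A$. ∎

### B. Reduction to the leading components

Compose $f$ with the maps $z_j\mapsto\mu_j\mathbf 1^\top+A_jz_j$, and the seminorm with their linear parts. We may then assume $\mu_j=0$ and $\Sigma_j=I$, so that $\rho_n=\mathbb E\|\Omega Z\|$, with $\Omega$ acting on each month.

The generator of one half produces the matrices
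$$b_j\mathbf 1^\top+G_jY_j/\sqrt m.\tag{5}$$
Here $b_j$ is the sample mean and $G_jG_j^\top/m$ is the sample covariance. The vectors $\sqrt m\,b_j$ and the $T\times(m-1)$ matrices $G_j$ are independent and standard Gaussian. The standard Gaussian $(m-1)\times D$ matrices $Y_j$ are the simulation noise.

Put $t=\ln(8/\delta)$. Let $K=0$ if $n\le100\kappa t$, and $K=\min\{T,\lfloor n/50\rfloor\}$ otherwise. This cutoff is used only in the analysis. Let $\Pi$ set the first $K$ rows of each month to zero, and let $w=\mathbb E\|\Pi Z\|$. For half $i$, define
$$e_i=\mathbb E_Y\big\|\Pi(b_j\mathbf 1^\top+G_jY_j/\sqrt m)_j\big\|.$$

Given $Y$, the array (5) is centered Gaussian with covariance at most $m^{-1}(D+\max_j\|Y_j\|_{\rm op}^2)I$. Therefore (F1), (F3) and a union bound give $\mathbb Ee_i\le Cw\sqrt{1+\kappa/n}$.

By (F1), $\|\Pi y\|\le\sqrt{\pi/2}\,w|y|$ for deterministic $y$, and $\mathbb E_Y\|\Pi(G_jY_j)_j\|\le w|G|$. So $e_i$, which is a seminorm of $(\sqrt m\,b,G)$, has Lipschitz constant at most $Cw\sqrt{D/n}$. By (F2), except with probability $e^{-t}$,
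$$w+e_i\le Cw\sqrt{1+\kappa t/n}\le Ct\rho_n.\tag{6}$$
The last step follows from (F1). If $n\le100\kappa t$, use $w\le n\rho_n/\kappa$. Otherwise the entries of $\Omega$ beyond row $K$ are at least $1/50$, so $w\le50\rho_n$.

Now let $\theta=(\beta_j,R_j)_{j\le M}$, with $\beta_j\in\mathbb R^K$ and $R_j$ a lower triangular $K\times K$ matrix. With $Z_j$ now of size $K\times D$, and the remaining rows of the load set to zero, define
$$F(x,\theta)=\mathbb Ef\big(x,(\beta_j\mathbf 1^\top+R_jZ_j)_j\big).$$
This function is jointly convex. Let $\theta_0=(0,I)_j$. Let $\theta_i$ consist of the sample means and the Cholesky factors of the sample covariances of the first $K$ coordinates in half $i$. Uniformly in $x$,
$$|J(x)-F(x,\theta_0)|\le w,\qquad|J_i(x)-F(x,\theta_i)|\le e_i.$$
Lemma 1, with $a_i=\alpha_i+2e_i$ and $x=x^\star$, yields
$$J(\hat x)-J(x^\star)\le\alpha_1+\alpha_2+2(w+e_1+e_2)+\tfrac12(\Delta_0+\Delta_1+\Delta_2).\tag{7}$$
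If $K=0$, the second differences vanish and (6) completes the proof. From now on, $n>100\kappa t$.

### C. Second differences in an independent direction

**Lemma 3:** Suppose that all singular values of the matrices $R_j$ in $\theta$ are at least $1/2$. Let $\Gamma$ be standard Gaussian in the parameter space. Then, for all $x\in\mathcal X$ and $s>0$,
$$\mathbb E\Delta(x,\theta;s\Gamma)\le Cs^2n\rho_n.$$

*Proof:* We suppress the month index where possible. Write $\Gamma=(h,H)$ and $\phi(z)=f(x,\beta\mathbf 1^\top+z)$. Write also $Z=(Z'+Z'')/\sqrt2$, with $Z',Z''$ independent and standard Gaussian.

The perturbation $s(h\mathbf 1^\top+HZ)$ is the average of
$$V=s(h\mathbf 1^\top+\sqrt2HZ')$$
and the same expression with $Z''$. Convexity and symmetry in $Z',Z''$ give
$$\mathbb EF(x,\theta+s\Gamma)\le\mathbb E\phi(y+U+V),\qquad y=RZ'/\sqrt2,\quad U=RZ''/\sqrt2.$$

Condition on $Z'$. Then $U$ and $V$ are independent centered Gaussians, and $\operatorname{Cov}U\succeq I/8$. The rows of $V$ are independent. Since $H_j$ is triangular, row $k$ of $V_j$ involves only the first $k$ rows $Z'_{j,\le k}$ of $Z'_j$. Therefore
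$$\operatorname{Cov}V\preceq\Lambda:=s^2\Theta\,n\Omega,\qquad\Theta=\max_{j\le M,\,k\le K}\frac{D+2\|Z'_{j,\le k}\|_{\rm op}^2}{k+\kappa},$$
where $\Omega$ is restricted to the first $K$ rows. By (F1), we may replace $V$ by a Gaussian with covariance $\Lambda$.

Let $S=U+V$. Since $S=\mathbb E[U\mid S]+\mathbb E[V\mid S]$, the Lipschitz property and Jensen's inequality give
$$\mathbb E\phi(y+S)\le\mathbb E\phi(y+U)+\mathbb E\big\|\mathbb E[V\mid S]\big\|.$$
The Gaussian vector $\mathbb E[V\mid S]$ has covariance $\Lambda(\operatorname{Cov}U+\Lambda)^{-1}\Lambda\preceq8\Lambda^2$. By (F1), its expected norm is at most $\sqrt8\,s^2\Theta n\rho_n$.

Finally, apply (F3) with $u^2=2(k+\ln M+v)$ and sum over $j$ and $k$. This gives $\mathbb P\{\Theta>C(1+v)\}\le e^{-v}$ for $v\ge0$, so $\mathbb E\Theta\le C$. Averaging over $Z'$, we obtain $\mathbb EF(x,\theta+s\Gamma)\le F(x,\theta)+Cs^2n\rho_n$. The symmetry of $\Gamma$ concludes the proof. ∎

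By (F4), the estimation errors have the form
$$\eta_i=\bar\eta+\zeta_i/\sqrt m,$$
where $\zeta_1,\zeta_2$ are independent and regular. The common mean $\bar\eta$ is supported on the diagonals of the $R_j$. Since $\sqrt{a-1}\le\mathbb E\chi_a\le\sqrt a$, its $k$-th diagonal entry has absolute value at most $(k+1)/m\le2\Omega_{kk}$. Shifting a parameter by $\pm\bar\eta$ therefore changes $F$ by at most $2\rho_n$, and
$$\Delta_1\le\Delta(x_1,\theta_1;\zeta_2/\sqrt m)+4\rho_n.$$

By (F3) with $u=\sqrt m/5$, the parameter $\theta_1$ satisfies the hypothesis of Lemma 3 except with probability $Me^{-n/100}\le e^{-t}$. Condition on such a $\theta_1$ and on $x_1$. This does not change the law of $\zeta_2$. Lemma 2 with $s=\sqrt{18t}$, followed by Lemma 3, gives $\Delta_1\le Ct\rho_n$ except with probability $e^{-t}$.

The same argument bounds $\Delta_2$. It also bounds $\Delta_0$, because its base point is deterministic and $(\zeta_1-\zeta_2)/\sqrt2$ is regular. Together with (6), we have excluded seven events of probability at most $\delta/8$ each. Now (7) gives (2). ∎

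## IV. PROOF OF THEOREM 2

With the principal component factorization, $\kappa=1$ and the Euclidean norm, we have $\rho_n\le2r_n(\lambda)$ on $\mathcal G(\lambda)$. Integrating the tail bound (2) gives the upper bound in (3).

For the lower bound we use a cost whose optimal decision encodes the covariance. Let $\mathcal Y$ be the set of symmetric $K\times K$ matrices with spectrum in $[1/2,2]$. For $x\in\mathcal Y$ and $z\in\mathbb R^K$, define
$$q(x,z)=\max_{|p|\le r}\{2p^\top z-p^\top xp\},\qquad r=C_1\sqrt K,\tag{8}$$
where $C_1$ is a large universal constant. The function $q$ is jointly convex and $2r$-Lipschitz in $z$. It satisfies $0\le q(x,z)\le z^\top x^{-1}z$, with equality on the right when $|x^{-1}z|\le r$. For $x\in\mathcal Y$ and symmetric $A$, we also have
$$\operatorname{tr}(A^2x^{-1})+\operatorname{tr}x-2\operatorname{tr}A=\operatorname{tr}\big[(x-A)x^{-1}(x-A)\big]\ge\tfrac12|x-A|^2.\tag{9}$$

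**Lemma 4:** For all $K,n\ge1$ and $\sigma>0$, there are an admissible problem on $\mathbb R^K$ and a finite set of centered Gaussian laws, with covariances at most $\sigma^2I$, on which every rule has average expected regret at least $c\sigma\sqrt K\min\{1,K/n\}$.

*Proof:* For symmetric $A$ with $\|A-I\|_{\rm op}\le1/4$, let
$$J_A(x)=\mathbb Eq(x,AZ)+\operatorname{tr}x,$$
and let $x_A$ minimize $J_A$ on $\mathcal Y$. On the event $E=\{|Z|\le r/4\}$, the constraint in (8) is inactive. The quantity $\varepsilon=\mathbb E[|Z|^2\mathbf 1_{E^c}]$ tends to zero as $C_1$ grows, uniformly in $K$.

*Growth.* Splitting the expectation over $E$ and $E^c$ shows that $J_A$ is the sum of $(1-\varepsilon/K)\operatorname{tr}(A^2x^{-1})$ and a convex function. The second derivative of this trace in a symmetric direction $H$ is $2|x^{-1/2}Hx^{-1}A|^2\ge c|H|^2$. Hence
$$J_A(x)-J_A(x_A)\ge c|x-x_A|^2.\tag{10}$$

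*Separation.* Replacing $q$ by $z^\top x^{-1}z$ increases $J_A$ by at most $4\varepsilon$. By (9), $|x_A-A|^2\le8\varepsilon$, so $x_A$ is interior to $\mathcal Y$.

Let $p$ be the unique maximizer in (8) at $z=AZ$, and let $p_0=x^{-1}AZ$. Since $\nabla_xq=-pp^\top$, the optimality condition is $\mathbb Epp^\top=I$. Equivalently,
$$x_A^{-1}A^2x_A^{-1}=I+\Psi(x_A,A),\qquad\Psi(x,A)=\mathbb E\big[(p_0p_0^\top-pp^\top)\mathbf 1_{E^c}\big].\tag{11}$$
The objective in (8) is 1-strongly concave. It follows that $p$ and $p_0$ are bounded by $C|Z|$ and are $C|Z|$-Lipschitz in $(x,A)$. Thus $\Psi$ is $C\varepsilon$-Lipschitz in the Frobenius norm.

The identity $\operatorname{tr}[(A^2-A'^2)(A-A')]=\operatorname{tr}[(A+A')(A-A')^2]$ gives $|A^2-A'^2|\ge\frac32|A-A'|$. Subtracting (11) for $A$ and $A'$, we obtain
$$\tfrac38|A-A'|\le C|x_A-x_{A'}|+C\varepsilon|A-A'|.$$
For $C_1$ large enough, this gives
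$$|x_A-x_{A'}|\ge c|A-A'|.\tag{12}$$

*Packing.* Put $d=K(K+1)/2$. Draw a symmetric matrix whose entries on and above the diagonal are independent and uniform on $[-a/\sqrt K,a/\sqrt K]$. For a small universal $a$, its operator norm is at most 1 with probability at least $1/2$ [17]. By comparison of volumes, it lies in a given Frobenius ball of radius $c_0\sqrt K$ with probability at most $(\pi ec_0^2/a^2)^{d/2}$. This is at most $8^{-d}$ for small $c_0$. A maximal $c_0\sqrt K$-separated set $\mathcal S$ of symmetric matrices with operator norm at most 1 therefore has at least $8^d/2\ge4^d$ elements.

Take $A=I+\tau S$, with $S$ uniform in $\mathcal S$ and $\tau^2=c_1\min\{1,K/n\}$. The Kullback–Leibler divergence between the $n$-sample laws of two such models is at most $Cn\tau^2K$. For small $c_1$, this is at most $(d\ln4)/4$, and $\tau\le1/4$. By Fano's inequality [18], every estimator of $A$ errs with probability at least
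$$1-\frac{(d\ln4)/4+\ln2}{d\ln4}\ge\frac14.$$

Given a decision, estimate $A$ by choosing the nearest $x_A$. By (10) and (12), an error implies regret at least $c\tau^2K$. To normalize, use the cost
$$\frac{\sigma}{4r}\big[q(x,2z/\sigma)+\operatorname{tr}x\big]$$
and the laws $\mathcal N(0,\sigma^2A^2/4)$. ∎

Work in the eigenbasis of $\Sigma_0$, and assume $\lambda_1>0$, the other case being trivial. Consider the blocks $B_l=\{2^l,\dots,2^{l+1}-1\}$, $l\ge0$, that are contained in $\{1,\dots,T\}$. Set
$$\sigma_l^2=\lambda_{2^{l+1}-1},\qquad v_l=\sigma_l2^{l/2}\min\{1,2^l/n\}.$$
On each block with $\sigma_l>0$, take the cost $f_l$ and the laws of Lemma 4. Choose the laws independently across blocks, and set all other coordinates to zero. Every resulting covariance is at most $\Sigma_0$, so the law belongs to $\mathcal G(\lambda)$.

By the Cauchy–Schwarz inequality, the cost $\sum_l(v_l/|v|)f_l(x_l,z_{B_l})$ is admissible on the product of the decision sets. Its regret is additive over blocks. Data from other blocks act only as independent randomization, so the average regret of every rule is at least $c|v|$.

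Finally, the term $k=1$ of $r_n(\lambda)^2$ equals $v_0^2$. The terms with $k\in B_{l+1}$ and $k\le T$ sum to at most $32v_l^2$. Hence $r_n(\lambda)^2\le33|v|^2$, which proves (3). ∎

## V. PROOF OF THEOREM 3

We add to the cost of Section IV a penalty that is almost never paid in simulation but is paid under the true law.

Let $G$ be the $K\times n$ data matrix. The fitted Gaussian law has second moment matrix $W=GG^\top/n$. Set
$$\tau=8\sqrt{K/n}\le\tfrac12,\qquad h=\tau K/1600,\qquad y_0=I+(W^{1/2}-I)/\tau.$$
Let $s_k$ be the eigenvalues of $W^{1/2}$ and let $u_k=(s_k-1)/\tau$. Define
$$P=\operatorname{tr}y_0^{-1}=\sum_k\frac1{1+u_k},\qquad P'=\operatorname{tr}(Wy_0^{-1})=\sum_k\frac{s_k^2}{1+u_k}.$$
These are the true and fitted expectations of $z^\top y_0^{-1}z$. Let $\bar P$ be the first sum with each $u_k$ clipped to $[-1/4,1/4]$. Define the deterministic level $\ell=\operatorname{med}(\bar P)-2h$.

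If the constant in the hypothesis is large, then so are $K$ and $h$. We claim that, with probability at least $1/2$,
$$\max_k|u_k|\le\tfrac14,\quad|\operatorname{tr}W-K|\le2\tau,\quad|W-I|^2\ge\frac{K^2}{2n},\quad\ell+h\le P\le\ell+3h.\tag{13}$$

- The first bound follows from (F3).
- The second follows from Chebyshev's inequality, since $\operatorname{Var}(\operatorname{tr}W)=\tau^2/32$.
- For the third, project each row of $G$ on the span of the preceding rows. By (F4), the squared lengths sum to a $\chi^2$ variable with $K(K-1)/2$ degrees of freedom. When $\min_ks_k\ge7/8$, the squared off-diagonal entries of $W$ sum to at least $2(7/8)^2/n$ times this variable, which exceeds $K^2/3$ with high probability.
- For the fourth, the vector of singular values is 1-Lipschitz in the Frobenius norm. So $\bar P$ is Lipschitz in $G$ with constant $2\sqrt K/(\tau\sqrt n)=1/4$, and (F2) applies.

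Assume (13). Then $y_0\in\mathcal Y$, and
$$P-P'=K-\operatorname{tr}W+\sum_k\frac{(s_k^2-1)^2}{\tau(s_k+1)(1+u_k)}\ge\frac{K^2}{6n\tau}-2\tau\ge4h.$$
Moreover, $s_k^2/(1+u_k)\ge2s_k-1-u_k=1-(1-2\tau)u_k$, and $2\tau\sum_ku_k\le\operatorname{tr}W-K\le2\tau$. Therefore
$$K-1\le P'\le\ell-h,\qquad P\ge\ell+h.\tag{14}$$

For $y\in\mathcal Y$, put $x(y)=I+\tau(y-I)\in\mathcal Y$ and
$$f(y,z)=q(x(y),z)+\operatorname{tr}x(y)+[q(y,z)-\ell]_+.$$
This cost is jointly convex and $4r$-Lipschitz in $z$.

Both the true and the fitted law have second moment matrix at most $2I$. Under either law, for a fixed $y\in\mathcal Y$, Bernstein's inequality [17] gives
$$\mathbb P\big\{z^\top y^{-1}z-\mathbb E[z^\top y^{-1}z]>v\big\}\le C\exp\big(-c\min\{v^2/K,v\}\big).$$
By hypothesis, $h^2/K$ and $K$ are at least a large multiple of $\ln n$. Integrating this tail and using (14), each of the following is at most $n^{-2}$:

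- the expectation of $z^\top y^{-1}z-q(y,z)\le2|z|^2\mathbf 1\{|z|>r/2\}$, under either law and for every $y\in\mathcal Y$;
- the fitted expectation of the penalty at $y_0$;
- the true expectation of the penalty at $I$.

Let $\tilde y$ minimize the fitted cost. Compare it with $y_0$, for which $x(y_0)=W^{1/2}$. By (9), $|x(\tilde y)-W^{1/2}|\le2/n$. Hence
$$|\operatorname{tr}\tilde y^{-1}-P|\le4\sqrt K\,|\tilde y-y_0|\le\frac{8\sqrt K}{n\tau}\le1.$$

Under the true law, the first two terms of $f(\tilde y,\cdot)$ have expectation at least $2K-1$, by (9). By Jensen's inequality and (14), the penalty has expectation at least $h-2$. The decision $y=I$ costs at most $2K+1$. So the regret of $\tilde y$ is at least $h-4\ge h/2$. Dividing $f$ by $4r$ gives an admissible problem with regret at least $h/(8r)=cK/\sqrt n$. ∎

## VI. APPLICATION TO POWER CAPACITY OPTIMIZATION

The cost in [1] is
$$\sum_{j=1}^{12}\big(c_yx_y+c_jx_j+\gamma[Q_j-x_y-x_j]_+\big),$$
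where $x_y$ and $x_j$ are the yearly and monthly capacities and $Q_j$ is the largest entry of $X_j$. With capacities in any bounded box, it is admissible for $\|z\|=\gamma\sum_j\|z_j\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute entry. Shorter months are handled by ignoring the extra days.

The problem remains admissible, for the same norm, if the decision also includes a load-shifting or storage schedule that is added to the load. The schedule may have one variable for each time slot of the year, any compact convex constraints and any continuous convex cost.

Suppose that every $\Sigma_j$ has rank at most $K$ and diagonal entries at most $\sigma^2$. The usual bound on Gaussian maxima then gives
$$\rho_n\le12\gamma\sigma\sqrt{2\ln(2DT)}\;\frac{K+D+\ln12}{n}.$$
Inserted in (2), this is a guarantee under the true law that does not depend on the number of decision variables.

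Suppose next that the generator discards some empirical components, and that $x_i$ is $\alpha'$-optimal for the truncated generator. By Jensen's inequality and the Lipschitz property, $\alpha_i$ is at most $\alpha'$ plus the expected norm of the discarded part. The latter can be computed from the fitted model.

For costs governed by the peak, the rate is sharp up to a logarithm in the following setting.

**Corollary 1:** Let $M=D=1$ and $\|\cdot\|=\|\cdot\|_\infty$. Let $\Sigma_0$ have eigenvalues $\lambda$ and orthonormal eigenvectors with entries bounded by $\sqrt{2/T}$ in absolute value, as in the real Fourier basis. Over Gaussian laws with $\Sigma\preceq\Sigma_0$, the minimax regret defined as in (3) lies between
$$c\,r_n(\lambda)/\sqrt T\qquad\text{and}\qquad C\,r_n(\lambda)\sqrt{\ln(2T)/T}.$$

*Proof:* For the lower bound, divide the cost of Section IV by $\sqrt T$.

For the upper bound, let $A_0$ be the principal component factor of $\Sigma_0$. Write $\Sigma=A_0LL^\top A_0^\top$, with $L$ lower triangular and $LL^\top\preceq I$. If $P_k$ projects on the coordinates $k,\dots,T$, triangularity gives $LP_kL^\top\preceq P_k$. Since $\Omega^2$ is a nonnegative combination of the $P_k$, we have $L\Omega^2L^\top\preceq\Omega^2$. For the factor $A_0L$, (F1) therefore gives
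$$\rho_n\le\mathbb E\|A_0\Omega Z\|_\infty\le4r_n(\lambda)\sqrt{\ln(2T)/T}.$$
Integrating (2) concludes the proof. ∎

## VII. CONCLUSIONS

For jointly convex costs that are Lipschitz in the Euclidean norm of one Gaussian profile, the covariance spectrum determines the minimax regret up to universal constants. The average of two half-sample decisions attains it, while the full-sample decision can lose a polynomial factor.

The results rely on independent Gaussian profiles. We do not claim that the dependence on $D$ and $M$ is optimal, and the constants are not tuned to give numerical certificates for a three-year record. Theorem 3 concerns a constructed cost, and does not show that the full-sample decision is poor for the thirteen-variable problem of [1].
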